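# Universality and optimal depth of a single random layer under neuron masking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether one layer of random weights, applied repeatedly and never modified, can imitate every deep network when the only freedom is to switch neurons off at each step. We prove that it can. For targets of width $d$, take a Gaussian ReLU layer with $n\ge Cd^{10}\log d$ neurons. With high probability, every normalized target of depth $L$ is approximated to accuracy $\varepsilon$ by a sequence of $O(L+Ld^{10}\log(L/\varepsilon)/n)$ neuron masks. The same matrix serves all targets, depths and accuracies. For fixed $d$ and small $\varepsilon$, the number of steps is optimal up to a constant factor. Thirteen masks, chosen independently of the target, already give the optimal dependence on $L$ and $\varepsilon$. The main tool is a Solovay–Kitaev-type theorem for non-unitary matrices that reaches length $O(\log(1/\varepsilon))$ without inverses or arithmetic assumptions.

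## 1 Introduction

The strong lottery ticket hypothesis says that a large random network contains a subnetwork close to any given smaller network. Its proofs [19, 20, 21] spend fresh randomness on every digit of every target parameter. The number of independent weights therefore grows with the depth of the target and with the required accuracy.

Experiments suggest that far less randomness is needed. Accurate masks can be found in random networks whose layers share their weights [17]. Bai et al. [2] ask how much a single random layer can represent when it is repeated with different masks, and study the question empirically. We know of no theorem that answers it. The question is most demanding for masks that delete whole neurons. Even for independent layers, Ferré et al. [12] describe the expressive power of neuron pruning as largely open.

The difficulty is precision. A layer with $n$ neurons has only $2^n$ masked versions, so one application matches a typical prescribed map only up to a fixed error. Deleting neurons leaves a dense random matrix. There is no exact copy, sum or inverse from which to build something more accurate, and every further step adds a new error. Can these errors be made to cancel? How many steps does accuracy $\varepsilon$ cost? How many different masks are needed?

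### 1.1 Contributions

1. **Precision amplification.** Products of $O(1+\log(1/\varepsilon)/\log(1/\delta))$ matrices from an arbitrary $\delta$-net reach accuracy $\varepsilon$, provided that $\delta$ is polynomially small and auxiliary coordinates are available.

2. **A lottery ticket theorem for one reused layer.** A Gaussian layer of width polynomial in $d$ approximates all targets of width $d$ through neuron masks alone. Its size depends neither on $L$ nor on $\varepsilon$. In particular, one finite random matrix is a universal approximator.

3. **A fixed set of masks.** Thirteen masks suffice for all targets. Only their order depends on the target.

4. **Width–depth trade-off.** For fixed $d$ and small $\varepsilon$, the optimal number of steps is $\Theta(L\log(1/\varepsilon)/n)$, for every width from a constant up to $\log(1/\varepsilon)$.

### 1.2 Related work

**Strong lottery tickets.** Malach et al. [19] proved the hypothesis for weight pruning with polynomial overparameterization. The overhead was made logarithmic in [20, 21], in the latter paper through Lueker's subset-sum theorem [18]. A multidimensional subset-sum theorem is proved in [3]. In these works, higher accuracy comes from more random variables. Here subset sums supply only a fixed initial accuracy.

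**Structured pruning.** For one hidden layer, neuron pruning is no stronger than random features [19]. Without biases, it needs width $\Omega(1/\varepsilon)$ to approximate one ReLU [12], which led the authors of [12] to suggest that it is not viable in deep networks. Structured tickets in convolutional networks are constructed in [10], using independent layers whose widths grow with the accuracy. In our model, which has a constant input coordinate, neuron pruning costs only $\log(1/\varepsilon)$, even at fixed width and with identical layers.

**Weight sharing and finite vocabularies.** Zhang, Lu and Zhao [22] approximate functions by iterating one ReLU block of fixed size, whose weights depend on the target. Cai [8] constructs $O(d^2)$ flow maps of $\mathbb R^d$ whose compositions are universal. These building blocks are designed. Ours are cut out of a random matrix and act on a larger space.

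**Gate synthesis.** The Solovay–Kitaev theorem [11] gives words of length $\log^{c}(1/\varepsilon)$ in a dense subgroup. Any $c>1.441$ is attainable when inverses are available [16], and there is an inverse-free version with a larger exponent [6]. For unitary gates, exponent one follows from a spectral gap [13], which is known for algebraic entries [7]. We obtain exponent one for every sufficiently fine net, by using contracting gates. The proof combines a backward choice of contractions, familiar from blenders in dynamics [5], with a real analogue of the inner-product extractor of Chor and Goldreich [9].

### 1.3 Roadmap

Section 2 defines the targets and the masked layer. Section 3 states the amplification and approximation theorems. Section 4 reduces the number of masks and gives the lower bound. Section 5 discusses what remains open. Appendix A contains the proofs.

### 1.4 Notation

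We write $[n]=\{1,\dots,n\}$ and $\sigma(t)=\max\{t,0\}$, applied coordinatewise. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. Constants, including those in $O(\cdot)$, are absolute unless stated otherwise. For matrices, $A=B+O(t)$ means $\|A-B\|=O(t)$. The characteristic function of a measure $\nu$ is $\hat\nu$.

## 2 Formulation

### 2.1 Target model

Fix $d\ge2$, $L\ge1$ and $\Lambda\ge1$. A target is a map $f=f_L\circ\dots\circ f_1$ on $\mathbb R^d$, where
$$f_l(y)=\sigma(A_ly+c_l)\quad(l<L),\qquad f_L(y)=A_Ly+c_L .$$
Narrower layers are padded with zeros. The class $\mathcal F(d,L,\Lambda)$ consists of the targets that satisfy the following conditions.

- **(A1)** For all $l$ and all $\|x\|\le1$, the norms $\|A_l\|$, $\|c_l\|$ and $\|f_l\circ\dots\circ f_1(x)\|$ are at most $d$.
- **(A2)** For all $i\le j$, the map $f_j\circ\dots\circ f_i$ is $\Lambda$-Lipschitz on $\mathbb R^d$.

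**Example.** The usual targets of lottery ticket theory have $\|A_l\|\le1$ and $c_l=0$. They belong to $\mathcal F(d,L,1)$. In general, (A1) implies (A2) with $\Lambda=d^L$.

### 2.2 Random model

Let $W\in\mathbb R^{n\times n}$ have independent $\mathcal N(0,1)$ entries. A *mask* is a set $S\subseteq[n]$, and $P_S$ sets the coordinates outside $S$ to zero. A *schedule* of length $T$ is a sequence of masks $\mathbf S=(S_1,\dots,S_T)$. It defines
$$z_0=(\sqrt d,\,x,\,0,\dots,0),\qquad z_t=P_{S_t}\,\sigma(Wz_{t-1}),\qquad \Phi_{\mathbf S}(x)=\big((Wz_T)_i\big)_{i=2}^{d+1}.$$

**Interpretation.** The map $\Phi_{\mathbf S}$ is a feedforward network whose weight matrices all equal $W$ and from which neurons have been deleted. The schedule does not depend on $x$. No weight is changed, and there is no trained embedding, readout or scaling.

## 3 Main results

### 3.1 Matrix-level

For $k\ge2$, put
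$$m=100k^2,\qquad M=k+m,\qquad J=\begin{pmatrix}I_k\\0\end{pmatrix}\in\mathbb R^{M\times k}.$$
A *$\delta$-gate set* is a family $\mathcal G$ of matrices, called gates, with the following property: for $p,q\in\{k,M\}$, every $p\times q$ matrix of norm at most $2$ is within $\delta$ of a gate of the same shape. Nothing else is assumed about the errors.

**Theorem 3.1.** *There is a constant $C_0$ with the following property. Let $\mathcal G$ be a $\delta$-gate set with $\delta\le k^{-C_0}$. For every $A\in\mathbb R^{k\times k}$ with $\|A-I\|\le\sqrt\delta/8$ and every $\varepsilon\in(0,1)$, there are gates $G_1,\dots,G_\ell$ such that*
$$\|G_\ell\cdots G_1-A\|\le\varepsilon,\qquad \ell=O\Big(1+\frac{\log(1/\varepsilon)}{\log(1/\delta)}\Big).$$
*Every partial product $G_t\cdots G_1$ equals $I+O(\delta^{1/8})$ or $J+O(\delta^{1/8})$, according to its shape.*

The proof has three steps. First, contracting gates steer the range of a product to the graph of any small matrix $U$, with exponentially small error. Doing the same for the row space gives products close to
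$$F'(V)^\top(I+V^\top U)\,F(U),$$
where $F$ and $F'$ are near the identity but otherwise uncontrolled. Second, $U$ and $V$ have many more entries than $F$ and $F'$. We can therefore freeze $F$ and $F'$ by the pigeonhole principle, and $V^\top U$ still fills a ball. Third, we chain these balls over scales whose precision doubles each time.

### 3.2 Network-level

**Theorem 3.2.** *There is a constant $C$ with the following property. Let $d\ge2$ and $n\ge Cd^{10}\log d$. With probability at least $1-\exp(-n/(Cd^{10}))$ over $W$, simultaneously for all $L$, $\Lambda$, $f\in\mathcal F(d,L,\Lambda)$ and $\varepsilon\in(0,\frac12]$, there is a schedule $\mathbf S$ of length $T$ such that*
$$\sup_{\|x\|\le1}\|\Phi_{\mathbf S}(x)-f(x)\|\le\varepsilon,\qquad T\le CL\Big(1+\frac{d^{10}}{n}\log\frac{L\Lambda}{\varepsilon}\Big).$$

Since $n$ does not depend on $L$, the matrix $W$ inherits the universality of deep narrow networks.

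**Corollary 3.3.** *Let $d=3d_0+2$, pad inputs in $\mathbb R^{d_0}$ with zeros, and read the first output coordinate. On the event of Theorem 3.2, every continuous function $g$ from the unit ball of $\mathbb R^{d_0}$ to $[-1,1]$ is a uniform limit of maps $\Phi_{\mathbf S}$. If $g$ is $1$-Lipschitz, accuracy $\varepsilon\le\frac12$ is reached in at most $C(d_0)\,\varepsilon^{-d_0}\log(1/\varepsilon)$ steps.*

For fixed $n$, this rate is optimal up to the logarithm, because the Lipschitz class has metric entropy of order $\varepsilon^{-d_0}$ [15].

## 4 Design

### 4.1 Number of masks

Theorem 3.2 may use a new mask at every step. At the price of a factor polynomial in $d$, the masks can be fixed before the target is known.

**Theorem 4.1.** *The constant $C$ can be chosen so that, on the event of Theorem 3.2, there is a list of at most $13$ masks, depending only on $W$ and $d$, with the following property. For all $L$, $\Lambda$ and $\varepsilon\in(0,\frac12]$, every $f\in\mathcal F(d,L,\Lambda)$ is approximated to accuracy $\varepsilon$ on the unit ball by a schedule that uses only these masks and has length at most $d^CL\log(L\Lambda/\varepsilon)$.*

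Thus, if these thirteen pruned layers are repeated periodically, every target can be approximated by deleting whole layers.

### 4.2 Width–depth trade-off

**Proposition 4.2.** *Let $W$ be any matrix and let $L\ge2$. Suppose that every $f\in\mathcal F(d,L,2)$ is approximated to accuracy $\varepsilon$ on the unit ball by a schedule of length at most $T$, drawn from a fixed list of $\mathsf a\ge2$ masks. Then*
$$(T+1)\log\mathsf a\ \ge\ (L-1)\log\frac1{9L^2\varepsilon}.$$

Fix $d$ and let $\varepsilon\le(3L)^{-4}$, so that the right-hand side is at least $\frac L4\log(1/\varepsilon)$. Taking $\mathsf a=2^n$, we find that on the event of Theorem 3.2 the least worst-case length over $\mathcal F(d,L,2)$ is
$$T^\star=\Theta_d\Big(\frac{L\log(1/\varepsilon)}{n}\Big)\qquad\text{whenever}\quad Cd^{10}\log d\le n\le\log(1/\varepsilon).$$
In this range, a random matrix is as efficient as the best designed one, up to a factor depending on $d$. Taking $\mathsf a=13$ shows that Theorem 4.1 is also optimal in $L$ and $\varepsilon$.

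## 5 Conclusions and discussion

A strong lottery ticket needs only a fixed amount of randomness, even when whole neurons are pruned. Once the layer is wide enough to give coarse control of linear maps, the number of correct digits grows linearly with the number of steps.

### Discussion and limitations

**1. Existence and computation.** The subset sums and the pigeonhole step are not algorithmic. We do not claim that the schedules can be found efficiently.

**2. Dependence on $d$.** The exponent $10$ has not been optimized. Our optimality statements concern $n$, $L$ and $\varepsilon$.

**3. Scope of the model.** The proof uses exact arithmetic and the linearity of the ReLU on the positive half-line. It also uses the constant input coordinate, which the model of [12] does not have.

### Further directions

Does a layer of width $O(d)$ suffice? Can schedules of the optimal length be computed in polynomial time? Does the same length suffice for smooth activations?

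## Appendix A. Proofs

### Preliminaries

We use Bernstein's inequality [4, Chapter 11], applied along lines: if a bounded function $g:\mathbb R^N\to\mathbb R$ has Fourier transform supported in $\{\|\xi\|\le R\}$, then $g$ is $R\|g\|_\infty$-Lipschitz.

**Lemma A.1.** *Let $N\ge2$, and let $\nu$ be a probability measure on $\{y\in\mathbb R^N:\|y\|\le B\}$. If $\int_{\|\xi\|>R}|\hat\nu(\xi)|\,d\xi\le B^{-N}$, then the support of $\nu$ contains a ball of radius $1/(2R)$.*

*Proof.* Since $\hat\nu$ is integrable, $\nu$ has a continuous density $p$. Its maximum $p_*=p(y_0)$ is at least $(2B)^{-N}$. Split the Fourier inversion formula as $p=p_1+p_2$, where $p_1$ collects the frequencies $\|\xi\|\le R$. Then
$$\|p_2\|_\infty\le(2\pi B)^{-N}\le\pi^{-N}p_*\le p_*/9 .$$
Hence $p_1$ is $\frac{10}9Rp_*$-Lipschitz. For $\|y-y_0\|\le1/(2R)$, we get $p(y)\ge(1-\frac29-\frac59)p_*>0$. ∎

### Proofs of Section 3.1

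Put $\eta=\delta^{1/2}$ and $\beta=\delta^{1/8}$. We take $C_0$ large enough for each of the finitely many smallness conditions below. The implied constants do not depend on $C_0$. For $U\in\mathbb R^{m\times k}$, let $X(U)=\binom{I_k}{U}$.

**Lemma A.2.** *Let $\|U\|\le\beta$ and $r\ge1$. There are gates $G_0\in\mathbb R^{M\times k}$ and $G_1,\dots,G_r\in\mathbb R^{M\times M}$, and a matrix $F=I_k+O(\eta)$, such that*
$$\|G_r\cdots G_1G_0-X(U)F\|\le(2\eta)^r .$$
*Moreover, $G_0=J+O(\delta)$, and $G_t\cdots G_s=JJ^\top+O(\beta)$ for $1\le s\le t\le r$.*

*Proof.* Let $\Gamma=\operatorname{diag}(I_k,\eta I_m)$. For $X\in\mathbb R^{M\times k}$, let $P(X)$ be the matrix $I_M$ with its first $k$ columns replaced by $X$. Then $P(X)J=X$ and $\|P(X)-I\|=\|X-J\|$.

We choose the gates backward, starting from $X_r=X(U)$. Given $X_t$ with $\|X_t-J\|\le\beta$, put $P_t=P(X_t)$ and choose $G_t$ within $\delta$ of $P_t\Gamma$. Then
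$$G_t=P_t\Gamma(I+\Delta_t),\qquad\|\Delta_t\|\le\|\Gamma^{-1}\|\,\|P_t^{-1}\|\,\delta\le2\eta .$$
Set $X_{t-1}=(I+\Delta_t)^{-1}J$. We have $\|X_{t-1}-J\|\le3\eta\le\beta$, so the construction continues down to $P_0=P(X_0)$.

The matrix $Q_t=P_t^{-1}G_tP_{t-1}=\Gamma(I+\Delta_t)P_{t-1}$ equals $\Gamma(I+O(\eta))$ and satisfies $Q_tJ=J$ exactly. Therefore
$$Q_t=\begin{pmatrix}I&Q_t'\\0&Q_t''\end{pmatrix},\qquad \|Q_t'\|=O(\eta),\quad\|Q_t''\|\le2\eta .$$
A product $Q_t\cdots Q_s$ has the same block form. Its lower right block has norm at most $(2\eta)^{t-s+1}$. Its upper right block is $\sum_{j=s}^tQ_j'Q_{j-1}''\cdots Q_s''$, which is $O(\eta)$ by summing a geometric series. It follows that
$$G_t\cdots G_s=P_tQ_t\cdots Q_sP_{s-1}^{-1}=JJ^\top+O(\beta).$$

Choose $G_0$ within $\delta$ of $J$, so that $P_0^{-1}G_0=J+O(\eta)$. Then $Q_r\cdots Q_1P_0^{-1}G_0=\binom{F}{E}$ with $F=I+O(\eta)$ and $\|E\|\le(2\eta)^r$. Multiplying by $P_r$ gives $G_r\cdots G_0=X(U)F+\binom0E$. ∎

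**Lemma A.3.** *Let $\rho\in(0,1)$. Let $\mathcal U,\mathcal V\subseteq[-1,1]^{m\times k}$ be compact sets, each filling at least a fraction $\rho^{k^2}$ of the volume of the cube. Then $\{V^\top U:U\in\mathcal U,\ V\in\mathcal V\}$ contains a Frobenius ball of radius $\rho^{1/24}/(8k^2)$.*

*Proof.* Put $N=k^2$, so that $m=100N$. Let $\nu$ be the law of $V^\top U$, for $U$ and $V$ independent and uniform on $\mathcal U$ and $\mathcal V$. Its support lies in the set under consideration, and in the Frobenius ball of radius $B=mk=100k^3$.

Given $\Xi\ne0$, choose an entry with $|\Xi_{ab}|\ge\|\Xi\|_F/k$. Fix all columns except the $b$-th column $u$ of $U$ and the $a$-th column $v$ of $V$. Then
$$\mathbf 1_{\mathcal U}(U)\,\mathbf 1_{\mathcal V}(V)\,e^{i\langle\Xi,V^\top U\rangle}=\varphi(u)\,\psi(v)\,e^{i\Xi_{ab}\langle u,v\rangle},$$
where $\varphi$ and $\psi$ are bounded by $1$ and supported in $[-1,1]^m$. By Cauchy–Schwarz and Plancherel, the average of this expression over $u,v\in[-1,1]^m$ has modulus at most
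$$4^{-m}\Big(\frac{2\pi}{|\Xi_{ab}|}\Big)^{m/2}\|\varphi\|_2\|\psi\|_2\le\Big(\frac{\pi}{2|\Xi_{ab}|}\Big)^{m/2}.$$
Averaging over the other columns and normalizing gives $|\hat\nu(\Xi)|\le\rho^{-2N}(2k/\|\Xi\|_F)^{50N}$.

The unit sphere has area less than $34$ in every dimension. For $R=4k^2\rho^{-1/24}$, polar coordinates therefore give
$$\int_{\|\Xi\|_F>R}|\hat\nu|\le\big(\rho^{-2}(2k)^{50}R^{-49}\big)^N\le(2k)^{-48N}\le B^{-N}.$$
Apply Lemma A.1. ∎

**Lemma A.4.** *For every $\tau\in(0,\eta]$, there is a matrix $Z_\tau=I_k+O(\beta)$ with the following property. Every $A$ with $\|A-Z_\tau\|\le\tau$ is within $\tau^2/8$ of a product of $O(\log(1/\tau)/\log(1/\delta))$ gates, whose partial products equal $I+O(\beta)$ or $J+O(\beta)$.*

*Proof.* Put $\rho=\tau^3$, and let $r$ be the least integer with $(2\eta)^r\le\rho$. Since $\tau\le\delta^{1/2}$, we have $r=O(\log(1/\tau)/\log(1/\delta))$. Let $\mathsf Q=[-b,b]^{m\times k}$ with $b=\beta/\sqrt{mk}$. All matrices in $\mathsf Q$ have norm at most $\beta$.

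For each $U\in\mathsf Q$, fix gates and a matrix $F(U)$ as in Lemma A.2. The transposed gates also form a $\delta$-gate set. For each $V\in\mathsf Q$, apply the lemma to that set, obtaining $F'(V)$, and transpose the resulting product. Applying the first product and then the second gives $2r+2$ gates of $\mathcal G$ with product
$$F'(V)^\top(I+V^\top U)F(U)+O(\rho). \tag{1}$$
The last assertion of Lemma A.2 gives the required bounds on the partial products.

The entries of $F(U)-I$ lie in $[-\frac14,\frac14]$. Dividing this interval into pieces of length at most $\rho$ partitions $\mathsf Q$ into at most $\rho^{-k^2}$ classes. The closure of some class $\mathcal U$ fills at least a fraction $\rho^{k^2}$ of $\mathsf Q$. On this class, $\|F(U)-F_0\|\le k\rho$ for a fixed $F_0=I+O(\eta)$. Choose $\mathcal V$ and $F_0'$ in the same way.

Rescale the closures of $\mathcal U$ and $\mathcal V$ and apply Lemma A.3. The closure of $\{V^\top U:U\in\mathcal U,\ V\in\mathcal V\}$ contains a Frobenius ball with some centre $Y_0$, $\|Y_0\|\le\beta^2$, and radius
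$$\frac{b^2\rho^{1/24}}{8k^2}=\frac{\beta^2\tau^{1/8}}{800k^5}\ge\frac{\tau^{5/8}}{800k^5}\ge2\sqrt k\,\tau .$$

Set $Z_\tau=F_0'^\top(I+Y_0)F_0$. If $\|A-Z_\tau\|\le\tau$, write $A=F_0'^\top(I+Y)F_0$. Then $\|Y-Y_0\|_F\le2\sqrt k\,\tau$, so there are $U\in\mathcal U$ and $V\in\mathcal V$ with $\|V^\top U-Y\|\le\rho$. For this pair, (1) equals $A+O(k\tau^3)$. The error is at most $\tau^2/8$, because $k\tau\le k\eta$ is small. ∎

*Proof of Theorem 3.1.* Let $\tau_j=\eta^{2^j}$ and $Z_j=Z_{\tau_j}$. Let $j_*$ be the least $j\ge0$ with $\tau_{j+1}\le\varepsilon$.

We first keep the product of the centres near the identity. Put $\Pi_{-1}=I$. For $0\le j\le j_*$, choose a gate $H_j$ within $\delta$ of $Z_j^{-1}\Pi_{j-1}^{-1}$, and set $\Pi_j=Z_jH_j\Pi_{j-1}$. By induction,
$$\|\Pi_j-I\|\le\|Z_j\|\,\|\Pi_{j-1}\|\,\delta\le2\delta,\qquad H_j=I+O(\beta).$$
Define $\Theta_j=\Pi_j\Pi_{j_*}^{-1}A$. Then $\Theta_j=I+O(\eta)$, $\Theta_j=Z_jH_j\Theta_{j-1}$ and $\Theta_{j_*}=A$.

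We now construct products of gates $\Psi_j$ such that
$$\|\Psi_j-\Theta_j\|\le\tau_{j+1}/4. \tag{2}$$
The empty product $\Psi_{-1}=I$ satisfies (2), since $\|\Theta_{-1}-I\|\le\eta/8+O(\delta)$. Given $\Psi_{j-1}$, let $A^{(j)}=\Theta_j(H_j\Psi_{j-1})^{-1}$. Then
$$A^{(j)}-Z_j=Z_jH_j\,(\Theta_{j-1}-\Psi_{j-1})\,(H_j\Psi_{j-1})^{-1}.$$
The outer factors are $I+O(\beta)$, so this matrix has norm at most $\tau_j$. Lemma A.4 gives a product $\hat A^{(j)}$ within $\tau_j^2/8$ of $A^{(j)}$. Set $\Psi_j=\hat A^{(j)}H_j\Psi_{j-1}$. Then $\|\Psi_j-\Theta_j\|\le\tau_j^2/4$, which is (2).

Thus $\|\Psi_{j_*}-A\|\le\varepsilon$. The number of gates is $\sum_{j\le j_*}O(2^j)=O(2^{j_*})$. By minimality of $j_*$, this is $O(1+\log(1/\varepsilon)/\log(1/\delta))$. Finally, $H_j\Psi_{j-1}=I+O(\beta)$ uniformly in $j$, so Lemma A.4 gives the bound on all partial products. ∎

### Proofs of Section 3.2

From now on, $k=2d+1$ and $D=3M+2$. Thus $1000\le D=O(d^2)$. The first $D$ neurons store data, and the others transform it. For $j>D$, let
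$$a_j=(W_{ji})_{i\le D},\qquad w_j=(W_{ij})_{i\le D}.$$
These vectors use disjoint entries of $W$, so they are independent standard Gaussians. Call neuron $j$ *usable* if
$$a_{j,1}\ge2,\qquad\|(a_{j,2},\dots,a_{j,d+1})\|\le2\sqrt d,\qquad\|a_j\|\le2\sqrt D,\qquad\|w_j\|\le2\sqrt D .$$
Put $Y_j=w_ja_j^\top$ if $j$ is usable, and $Y_j=0$ otherwise. The matrices $Y_j$ are i.i.d., their law is symmetric, and $\|Y_j\|_F\le4D$. Write $Y_S=\sum_{j\in S}Y_j$.

The next lemma is a subset-sum statement of the type proved in [3, 10, 18]. We prove it for these rank-one matrices by a Fourier argument, in the spirit of [14].

**Lemma A.5.** *There is a constant $C_1$ such that, if $\kappa\ge C_1\log D$ and $n\ge C_1D^5\kappa$, the following holds with probability at least $1-e^{-\kappa}$. For every $Z\in\mathbb R^{D\times D}$ with $\|Z\|_F\le D^5$, some set $S$ of usable neurons satisfies $\|Y_S-Z\|_F\le e^{-\kappa}$.*

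*Proof.* Put $N=D^2$. All balls below are Frobenius balls.

**Step 1: characteristic function.** By Chebyshev's inequality, each of the last two conditions for usability fails with probability at most $1/D\le0.001$. The first three conditions hold together with probability at least $0.0227\cdot\frac34-0.001\ge0.016$. Dropping the fourth condition changes the expectation below by at most $0.002$. Integrating over $w_j$ then gives
$$\mathbb E\cos\langle\Xi,Y_j\rangle\le1-0.016+0.002+\mathbb E\,e^{-\|\Xi a_j\|^2/2}.$$
The last term is $\det(I+\Xi^\top\Xi)^{-1/2}\le1/\|\Xi\|_F$. Hence
$$\mathbb E\cos\langle\Xi,Y_j\rangle\le0.99\qquad\text{for }\|\Xi\|_F\ge250. \tag{3}$$

**Step 2: fine approximation near some centre.** Take a block of $s=\lceil4000N\kappa\rceil$ neurons, and put $\gamma=e^{-2\kappa}$. Conditionally on $W$, let $\nu$ be the law of $Y_S+\gamma(\Omega+\Omega')$. Here $S$ is a uniform subset of the block, and $\Omega,\Omega'$ are uniform on $[-1,1]^{D\times D}$, all independent. The support of $\nu$ lies in the ball of radius $5Ds$, and
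$$|\hat\nu(\Xi)|=\prod_j\Big|\cos\frac{\langle\Xi,Y_j\rangle}2\Big|\ \prod_{a,b}\Big(\frac{\sin\gamma\Xi_{ab}}{\gamma\Xi_{ab}}\Big)^2 .$$
For $\|\Xi\|_F\ge250$, each cosine factor has expectation at most $\sqrt{0.995}\le e^{-1/400}$, by (3) and Cauchy–Schwarz. Therefore
$$\mathbb E\int_{\|\Xi\|_F>250}|\hat\nu|\le e^{-s/400}(\pi/\gamma)^N .$$
By Markov's inequality, the hypothesis of Lemma A.1 fails with probability at most
$$e^{-s/400}(5\pi Ds/\gamma)^N\le e^{-10N\kappa}e^{3N\kappa}\le e^{-2\kappa}.$$
When it holds, every point of some ball of radius $1/500$ is within $2\gamma D$ of a subset sum of the block.

Use $1000D^2$ disjoint blocks, and add their balls. If all blocks succeed, we obtain a ball of radius $2D^2$, with centre $Z_0$ of norm $O(D^5\kappa)$. Every point of this ball is within $2000D^3\gamma\le e^{-\kappa}$ of a subset sum. For large $C_1$, there remain $n'\ge n/2$ unused neurons $j>D$.

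**Step 3: coarse approximation everywhere.** Let $\|\Xi\|_F=1$. By (3), symmetry and the inequality $1-\cos t\le|t|$,
$$\mathbb E\,\sigma(\langle\Xi,Y_j\rangle)\ge c_1:=2\cdot10^{-5}.$$
Let $h(\Xi)=\sum_j\sigma(\langle\Xi,Y_j\rangle)$, summed over the unused neurons. By Hoeffding's inequality, $h(\Xi)\ge c_1n'/2$ except with probability $\exp(-c_1^2n'/(32D^2))$. The function $h$ is $4Dn'$-Lipschitz. The unit sphere has a net of mesh $c_1/(16D)$ and size at most $(48D/c_1)^N$. For large $C_1$, a union bound shows that $h\ge c_1n/8$ on the whole sphere, except with probability $e^{-2\kappa}$.

Now $h$ is the support function of the convex set $\{\sum_j\theta_jY_j:\theta_j\in[0,1]\}$. This set therefore contains the ball of radius $c_1n/8$ about $0$. For large $C_1$, it contains $Z-Z_0$ for every $Z$ in the statement. Choose a vertex $\theta$ of the polytope
$$\Big\{\theta\in[0,1]^{n'}:\sum_j\theta_jY_j=Z-Z_0\Big\}.$$
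At most $N$ of its coordinates are fractional. Include each neuron $j$ in a set $S'$ independently with probability $\theta_j$. The variance identity for unbiased masks (see [1, Appendix A]) gives
$$\mathbb E\|Y_{S'}-(Z-Z_0)\|_F^2=\sum_j\theta_j(1-\theta_j)\|Y_j\|_F^2\le4D^4 .$$

For some $S'$, the matrix $Z-Y_{S'}$ thus lies in the ball of Step 2. Add the subset provided there, and discard the unusable neurons, which contribute zero. The total failure probability is at most $(1000D^2+1)e^{-2\kappa}\le e^{-\kappa}$. ∎

We take $\kappa=n/(C_1D^5)$ and $\delta_0=e^{-\kappa/2}$, and work on the event of Lemma A.5. This is the event of Theorem 3.2, and the rest of the argument is deterministic. By increasing $C$, we can make $\delta_0$ smaller than any fixed power of $1/d$.

A *register* consists of a dimension $q\le D$ and an invertible $q\times q$ matrix $E$. The network *holds* $\zeta\in\mathbb R^q$ in this register if its state is $(E\zeta,0,\dots,0)$. We use the following registers.

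| Register | Dimension $q$ | $E\zeta$ |
|---|---|---|
| input | $d+1$ | $(\sqrt d\,\zeta_1,\ \zeta_2,\dots,\zeta_q)$ |
| activation | $d+1$ | $(8D^3\zeta_1,\ \zeta_2,\dots,\zeta_q)$ |
| linear | $k$, $M$ or $D$ | $(8D^3\zeta_1,\ \zeta_2+2D^2\zeta_1,\dots,\zeta_q+2D^2\zeta_1)$ |

In all cases, $\|E\|\le9D^3$ and $\|E^{-1}\|\le2$. In the input register, call $\zeta$ *admissible* if $\zeta=(1,x)$ with $\|x\|\le1$. In the other registers, call it admissible if $|\zeta_1-1|\le\frac12$ and $\|\zeta\|\le D^2$.

**Lemma A.6.** *Fix a source register $(q,E)$, a linear or activation register $(q',E')$ as destination, and $G\in\mathbb R^{q'\times q}$ with $\|G\|\le3d$. There are a mask $S$ and a matrix $\hat G$ with $\|\hat G-G\|\le\delta_0$ such that the following holds whenever the network holds an admissible $\zeta$ in the source.*

1. *If the destination is linear and $\hat G\zeta$ is admissible, then after the masks $S,[q']$ the network holds $\hat G\zeta$.*
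2. *If the destination is the activation register, then after the masks $S,[q']$ the network holds $\sigma(\hat G\zeta)$. If the schedule stops after $S$, the output consists of the last $d$ coordinates of $\hat G\zeta$.*

*Proof.* Pad $E'GE^{-1}$ with zeros to a $D\times D$ matrix $Z$. Then $\|Z\|_F\le54dD^{7/2}\le D^5$. Take $S$ from Lemma A.5, let $Y$ be the upper left $q'\times q$ block of $Y_S$, and put $\hat G=E'^{-1}YE$. Then $\|\hat G-G\|\le18D^3e^{-\kappa}\le\delta_0$.

Write the first $D$ coordinates of the state as $z=(z^{(1)},z')$ with $z^{(1)}\in\mathbb R$, and let $j$ be usable. In the input register, $\langle a_j,z\rangle\ge2\sqrt d-2\sqrt d=0$. In the other registers, $z^{(1)}\ge4D^3$ and $\|z'\|\le4D^{5/2}$, so
$$\langle a_j,z\rangle\ge2z^{(1)}-2\sqrt D\,\|z'\|\ge0 .$$
Thus the ReLU acts as the identity on $S$. The first $q'$ preactivations of the next step are $YE\zeta=E'\hat G\zeta$. In case 1 they are nonnegative, so the ReLU leaves them unchanged. In case 2, $E'$ is a positive diagonal matrix and commutes with $\sigma$. ∎

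*Proof of Theorem 3.2.* Put $\delta=\delta_0$. The matrices $\hat G$ between the linear registers of dimensions $k$ and $M$ form a $\delta$-gate set. Let $\varepsilon_1=\varepsilon/(2dL^2\Lambda)$.

**One layer.** Define
$$\tilde A_l=\begin{pmatrix}1&0\\c_l&A_l\end{pmatrix},\qquad B=\begin{pmatrix}I_{d+1}\\0\end{pmatrix}\in\mathbb R^{k\times(d+1)},\qquad R=\begin{pmatrix}1&0&0\\c_l&A_l&I_d\end{pmatrix}.$$
Then $RB=\tilde A_l$ and $\|R\|\le3d$. The matrix $R$ has the right inverse $(s,y)\mapsto(s,0,y-sc_l)$, of norm at most $d+1$.

Lemma A.6 gives $\hat B$, from the current register to the linear register of dimension $k$. It also gives $\hat R$, from there to the activation register. Since $\delta$ is small, $\hat B$ has a left inverse $\hat B^+$ of norm at most $2$, and $\hat R$ has a right inverse $\hat R^+$ of norm at most $2(d+1)$. The matrix
$$A=I+\hat R^+(\tilde A_l-\hat R\hat B)\hat B^+$$
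satisfies $\hat RA\hat B=\tilde A_l$ exactly, and $\|A-I\|=O(d^2\delta)\le\sqrt\delta/8$.

Apply Theorem 3.1 to $A$ with accuracy $\varepsilon_1/(30d^2)$. Implement $\hat B$, then the resulting gates, then $\hat R$. Their product $\hat A_l$ satisfies
$$\|(\hat A_l-\tilde A_l)\zeta\|\le\varepsilon_1\qquad\text{for }\|\zeta\|\le3d. \tag{4}$$
Suppose that $\|\zeta\|\le3d$ and $|\zeta_1-1|\le\frac18$. By the bound on partial products, every intermediate vector is within $O(d\delta^{1/8})\le\frac18$ of $\zeta$ padded with zeros. Each such vector $\zeta'$ therefore satisfies
$$|\zeta'_1-1|\le\tfrac14,\qquad\|\zeta'\|\le4d. \tag{5}$$
It is admissible, so Lemma A.6 applies at every step.

**All layers.** Concatenate the schedules of the $L$ layers and omit the very last mask. Let $y_l=f_l\circ\dots\circ f_1(x)$. Let $(s_l,\hat y_l)$ be the vector produced by the $l$-th simulated layer, with $(s_0,\hat y_0)=(1,x)$. We claim that
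$$|s_l-1|\le l\varepsilon_1,\qquad\|\hat y_l-y_l\|\le\varepsilon .$$
Assume this up to $l-1$. By (A1), the vector $\zeta=(s_{l-1},\hat y_{l-1})$ has norm at most $3d$, and $|\zeta_1-1|\le L\varepsilon_1\le\frac18$. Then (4) gives $|s_l-s_{l-1}|\le\varepsilon_1$ and
$$\|\hat y_l-f_l(\hat y_{l-1})\|\le\varepsilon_1+\|c_l\|\,|s_{l-1}-1|\le dL\varepsilon_1 .$$
Telescoping and using (A2),
$$\|\hat y_l-y_l\|\le\Lambda\sum_{i\le l}\|\hat y_i-f_i(\hat y_{i-1})\|\le\Lambda dL^2\varepsilon_1\le\varepsilon .$$
This proves the claim, and $\Phi_{\mathbf S}(x)=\hat y_L$.

Each gate takes two steps, and each layer takes $O(1+\log(dL\Lambda/\varepsilon)/\kappa)$ gates. Since $\kappa\ge\log d$ and $1/\kappa=O(d^{10}/n)$, the stated bounds on $T$ and on the probability follow. ∎

*Proof of Corollary 3.3.* Let $g$ be $1$-Lipschitz. Choose an $\varepsilon/4$-net $x_1,\dots,x_K$ of the ball for the $\ell_1$ distance, with $K\le C(d_0)\varepsilon^{-d_0}$, and put $x_{K+1}=0$. The function
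$$\max\Big\{0,\ \max_{i\le K}\big(1+g(x_i)-\|x-x_i\|_1\big)\Big\}-1$$
lies between $g-\varepsilon/2$ and $g$. We compute it with a state $(u,p,q,r,r')\in\mathbb R^{3d_0+2}$. The first layer is $\sigma(x+\mathbf 1,\,x-x_1,\,x_1-x,\,0,\,0)$. For $i\le K$, layer $i+1$ maps the state to
$$\sigma\big(u,\ \ u-\mathbf 1-x_{i+1},\ \ \mathbf 1+x_{i+1}-u,\ \ r+r',\ \ 1+g(x_i)-\langle\mathbf 1,p+q\rangle-r-r'\big).$$
The output is $r+r'-1$.

Weights are bounded by $1$, and biases and state coordinates by $2$. Since $d\ge5$, (A1) holds. After one layer, any state is nonnegative. From then on $u$ is constant, and $r+r'$ is a running maximum of uniformly Lipschitz functions. Hence (A2) holds with $\Lambda$ depending only on $d_0$. Apply Theorem 3.2 with $L=K+2$ and accuracy $\varepsilon/2$.

A continuous $g$ is uniformly close to a $2^j$-Lipschitz function $g'$ with values in $[-1,1]$, for some $j$. Apply the construction to $2^{-j}g'$ with accuracy $2^{-j}\varepsilon$, and append $j$ layers that double the positive and negative parts of the output. The resulting target satisfies (A1), so Theorem 3.2 applies again. ∎

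### Proofs of Section 4

*Proof of Theorem 4.1.* The proof of Theorem 3.2 works with $\delta=d^{-C_2}$, for a sufficiently large constant $C_2$. It then uses $O(L\log(L\Lambda/\varepsilon))$ applications of Lemma A.6. These involve only vectors satisfying (5), and never the register of dimension $D$. It suffices to replace each application by $d^{O(1)}$ steps from a fixed list of masks, with accuracy $\delta$.

Write vectors in the linear register of dimension $D$ as $(s,u,v)\in\mathbb R\times\mathbb R^M\times\mathbb R^{2M+1}$. Put $h=\delta/(2M)$, and consider the following linear maps.

- *Load:* $\zeta\mapsto(\zeta_1,(\zeta,0),0)$, from each of the four other registers.
- *Shift:* fix $s$, replace $u$ by $(u_2,\dots,u_M,-u_1)$, and replace $v$ by $(v_2,\dots,v_{2M+1},v_1)$.
- *Add:* replace $v_1$ by $v_1+hu_1$.
- *Store:* $(s,u,v)\mapsto(v_1,\dots,v_{q'})$, into the activation register or a linear register of dimension $k$ or $M$.

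These nine maps have norm at most $2$. Implement each once and for all by Lemma A.6. Together with $[d+1]$, $[k]$, $[M]$ and $[D]$, this gives at most $13$ masks.

Let $\|G\|\le3d$. The shift has order $2M$ on $u$ and order $2M+1$ on $v$. These orders are coprime. During $2M(2M+1)$ shifts, every pair $(\pm u_j,v_i)$ therefore occupies the two leading positions once, and at the end all coordinates are back in place. Load, run through these shifts, and store. When the leading pair is $(\operatorname{sign}(G_{ij})u_j,v_i)$, insert $\lfloor|G_{ij}|/h\rfloor$ additions. This sequence has length $\ell=d^{O(1)}$. Its product is $G$ rounded entrywise toward zero to multiples of $h$, so it is within $Mh=\delta/2$ of $G$.

Every product of consecutive maps in the sequence has norm at most $2(1+\|G\|_F)\le M$. Now replace each map by its implementation, and expand in the errors. Every partial product changes by at most
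$$\sum_{j\ge1}\binom\ell j\delta_0^jM^{j+1}=M\big((1+M\delta_0)^\ell-1\big).$$
For large $C$, this is at most $\delta/2$. Starting from a vector that satisfies (5), all vectors in the register of dimension $D$ have first coordinate within $\frac14+2d\delta\le\frac12$ of $1$, and norm at most $4d(M+1)\le D^2$. They are admissible. The sequence thus implements a fixed matrix within $\delta$ of $G$, in the sense of Lemma A.6. ∎

*Proof of Proposition 4.2.* For $\gamma\in[0,1/L]^{L-1}$, consider the target with two active coordinates given by $u_1=\sigma(x_1)$, $r_1=0$ and
$$u_{l+1}=\sigma(u_l-1/L),\qquad r_{l+1}=\sigma(r_l+\gamma_lu_l),$$
with $\sigma$ omitted in the last layer. It satisfies (A1). Since $\sum_l\gamma_l\le1$, it satisfies (A2) with $\Lambda=2$. One of its output coordinates is
$$r_L=\sum_{l=1}^{L-1}\gamma_l\,\sigma\Big(x_1-\frac{l-1}L\Big).$$
The second difference of this function at $x_1=(l-1)/L$, with step $1/L$, equals $\gamma_l/L$.

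If one schedule approximates the targets for $\gamma$ and $\gamma'$ to accuracy $\varepsilon$, their second differences differ by at most $8\varepsilon$. Hence $|\gamma_l-\gamma_l'|\le8L\varepsilon$ for every $l$. A grid of spacing $9L\varepsilon$ therefore gives at least $(9L^2\varepsilon)^{-(L-1)}$ targets that need different schedules. There are at most $\mathsf a^{T+1}$ schedules of length at most $T$. ∎
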